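# LOCC Test for Unitarily Invariant Properties of Pure States: Five Parties versus Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many parties can share a state before their separation makes its entanglement harder to test. We consider properties invariant under local unitaries, testers with bounded two-sided error, and LOCC protocols in which each party may act jointly on all of its samples. We prove the following, with upper bounds that hold uniformly in the local dimensions.

- For pure states of **at most five** parties, interactive LOCC attains the sample complexity of the best global tester, up to a universal constant factor.
- For **six** parties this is false. Some property of pure states of local dimension $d$ is testable globally with $O(d^2\log d)$ samples, but needs $\Omega(d^{5/2})$ samples under LOCC.
- For every fixed number $k$ of parties the loss is at most polynomial, even for mixed states. A global tester with $N\ge2$ samples can be replaced by a one-way LOCC tester with $N^{2^{O(k)}}$ samples.

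The first result rests on a dimension-free protocol that extracts exact maximally entangled pairs from an unknown multipartite pure state.

## 1 Introduction

Entanglement is a resource for parties who are far apart, yet an optimal test of entanglement may act on all of their systems at once. For two parties, Chen, Wang, and Zhang [CWZ24] showed that this is never necessary. If a property of bipartite pure states is unitarily invariant on one side, then an optimal tester can ignore that side.

With three parties, no one can be ignored in general: the first party cannot tell $|0\rangle\otimes|\mathrm{EPR}\rangle$ from $|000\rangle$. The parties can, however, use local operations and classical communication (LOCC). This suggests the implication

$$\text{invariance under local unitaries}\ \Longrightarrow\ \text{LOCC is optimal up to a constant factor}.$$

We determine its range of validity:

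- For pure states, the implication holds if and only if there are **at most five** parties.

### 1.1 Motivations

**Multipartite entanglement.** The argument of [CWZ24] uses a rigidity of bipartite pure states. After local Schur transforms, the permutation registers are in a maximally entangled state that does not depend on the input. From three parties on, these registers carry information about the input, and there can be $\Theta(N\log N)$ qubits of them for $N$ samples.

**Question 1.** For how many parties can every unitarily invariant property of pure states be tested by LOCC with constant overhead?

**Dependence on the dimension.** Without invariance, the overhead of LOCC can grow with the dimension even when a constant number of samples suffices globally [ALL22].

**Question 2.** When constant overhead is impossible, does invariance still give a polynomial bound that is independent of the dimension?

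### 1.2 Our Results

A property $\mathcal P=(\mathcal P^{\rm yes},\mathcal P^{\rm no})$ is a pair of disjoint sets of $k$-partite states. The local dimensions are finite and otherwise arbitrary. A party is *invariant* if both sets are closed under unitaries on that party. We write $f$ for the number of parties that are not assumed invariant.

Let $\mathsf S(\mathcal P)$ be the least number of samples with which a global tester has error at most $1/3$ on both sets. Define $\mathsf S_{\rm LOCC}(\mathcal P)$ likewise for LOCC testers, where each party holds its share of every sample.

**Theorem 1.1** (Constant overhead). *There is a universal constant $C$ with the following property. Suppose that $k+2f\le5$; that is, either $k\le5$ and every party is invariant, or $k\le3$ and all but one are. If $\mathcal P^{\rm yes}$ consists of pure states, then*
$$\mathsf S_{\rm LOCC}(\mathcal P)\le C\,\mathsf S(\mathcal P).$$

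The no-instances may be mixed, as in the robust theorem of [CWZ24]. The proof is not specific to testing. It shows that $O(N)$ shared samples of a pure state suffice to assemble $N$ samples in one laboratory, up to a common local unitary and a small constant error (Theorem 3.1).

**Theorem 1.2** (Polynomial separation). *Fix $h\ge3$. For every large $d$ there is a set $\mathcal Q$ of pure states in $(\mathbb C^d)^{\otimes2h}$, invariant on every party, such that the property $\mathcal P$ of being in $\mathcal Q$ versus being pure and $1/2$-far from $\mathcal Q$ in trace distance satisfies*
$$\mathsf S(\mathcal P)=O(d^2\log d),\qquad \mathsf S_{\rm LOCC}(\mathcal P)=\Omega(d^{1+h/2}).$$
*The lower bound holds for all measurements that are separable between the first $h$ and the last $h$ parties.*

These two theorems answer Question 1. The next answers Question 2.

**Theorem 1.3** (Polynomial overhead). *Let $\mathcal P$ be a property of $k$-partite mixed states with $f\le1$ and $\mathsf S(\mathcal P)\le N$, where $N\ge2$. Then $\mathcal P$ has an LOCC tester with $N^{2^{O(k)}}$ samples. The tester is one-way: the parties act once each, in a fixed order.*

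In Theorem 1.2 we may add trivial parties, or treat the first $h$ parties as a single non-invariant party. For fixed $k$, this gives the following classification of pure-state properties with $\mathsf S(\mathcal P)\le N$.

| Parties | Worst-case $\mathsf S_{\rm LOCC}(\mathcal P)$ |
|---|---|
| $k+2f\le5$ | $O(N)$ |
| $f=0,\ k\ge6$ | between $\widetilde\Omega(N^{(\lfloor k/2\rfloor+2)/4})$ and $N^{2^{O(k)}}$ |
| $f=1,\ k\ge4$ | between $\widetilde\Omega(N^{(k+1)/4})$ and $N^{2^{O(k)}}$ |
| $f\ge2$ | not bounded in terms of $N$ [ALL22] |

### 1.3 Techniques

**Where five comes from.** The parties turn some samples into entanglement and use it to teleport others, merging two laboratories at a time. A laboratory holding at most two invariant parties can be teleported at a cost proportional to its entanglement with the outside, however entangled it is inside. This follows from the bound $g_{\lambda\mu\nu}\le\dim\mathcal V_\nu$ on Kronecker coefficients. Among five invariant parties, one of any two laboratories is this small. Six parties can form two triples with no entanglement between them, and our hard instances have this form.

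**Universal concentration.** Teleportation can cost $\Theta(\log N)$ ebits per sample. We must therefore extract entanglement at that rate from an unknown state whose dimension may far exceed $N$. We use one protocol for states very close to a product state and another for all remaining states.

**Local dimension reduction.** The second protocol, and also Theorem 1.3, start by making the state small enough to learn. A party can losslessly reduce its dimension to $M^{2/3}$ on $M$ samples, with high probability. It then measures most of the remaining system and groups the samples by outcome. We show that each group is close to many identical copies of a low-dimensional state, which on average has nearly the same invariant statistics as the input.

### 1.4 Related Work

The closest work is [CWZ24], which treats two parties. There the overhead is exactly one for pure states, and one-way LOCC has constant overhead when only the no-instances may be mixed. Its authors ask about extensions to more parties and to general mixed states. To our knowledge, neither the threshold in the number of parties nor a polynomial bound for every fixed number of parties was known.

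Using the entanglement of a state to teleport that state is Matsumoto's *self-teleportation* [Mat07]. His protocol is bipartite, and its error bound depends on the dimension. Exact universal concentration for two parties is due to Matsumoto and Hayashi [MH07], and we use it as a subroutine. Botero and Mejía [BM17] extended it to the multiqubit W class. Recent work on universal distillation [TWM+26, TMGL26] concerns asymptotic bipartite rates.

The first step of our dimension reduction is the channel of Yoshida, Soeda, and Murao [YSM23] and Lowe and Tan [LT26], which is related to random purification [TWZ25]. The guarantee in [LT26] needs the target dimension to be at least the rank. Ours has no rank assumption.

Our lower bound extends the argument of Anshu, Landau, and Liu [ALL22], which uses an identity of Chiribella [Chi11]. The global tester in Theorem 1.2 follows the quantum OR argument of Harrow, Lin, and Montanaro [HLM17].

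### 1.5 Discussion

Several questions remain.

1. What is the correct exponent for $k\ge6$? Our bounds on it are linear and exponential in $k$.
2. The tester in Theorem 1.1 is interactive and has two-sided error. For four or five parties, can it be made one-way, or made to preserve perfect completeness?
3. Our constant $C$ is very large, and we make no claim about running time. Is there a practical version?

### 1.6 Organization

Section 2 collects standard facts. Section 3 proves Theorem 1.1 from a concentration theorem, which Section 5 proves using the dimension reduction of Section 4. Sections 6 and 7 prove Theorems 1.2 and 1.3.

## 2 Preliminaries

### 2.1 Notations

Logarithms have base two. An *effect* is an operator $0\le T\le I$. We use $\psi$ for both a unit vector and its density operator, and $\psi_i$ for its marginal on party $i$.

For a state $\rho$ with eigenvalues $p_1\ge p_2\ge\cdots$, let $H(\rho)$ be the von Neumann entropy. Define the *truncated entropy*
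$$H_t(\rho)=\sum_jp_j\log\min\{t,1/p_j\}.$$
For $2\le t\le M$, termwise comparison and the bound $p_1\log(1/p_1)\le(1-p_1)\log e$ give
$$1-p_1\le H_t\le H,\qquad H_M\le\frac{\log M}{\log t}H_t,\qquad H_M\le3(1-p_1)\log M.\tag{1}$$

Let $1-\delta(\psi)$ be the largest squared overlap of $\psi$ with a fully product state. Then
$$\max_i\,(1-p_1(\psi_i))\le\delta(\psi)\le\sum_i(1-p_1(\psi_i)).\tag{2}$$
The second inequality is a union bound for the projections onto the top eigenvectors.

### 2.2 Schur–Weyl Duality

We write $(\mathbb C^d)^{\otimes n}\cong\bigoplus_\lambda\mathcal V_\lambda\otimes\mathcal W^d_\lambda$, where $\lambda\vdash n$ has $\ell(\lambda)\le d$ rows [FH91]. Permutations act on $\mathcal V_\lambda$, and $U^{\otimes n}$ acts on $\mathcal W^d_\lambda$. *Weak Schur sampling* measures the projectors $\Pi_\lambda$ onto the summands.

Suppose an effect on $(\mathsf C\otimes\mathsf R)^{\otimes n}$ commutes with every $U_{\mathsf C}^{\otimes n}$. It is then the image of an effect in $\mathbb C[\mathbb S_n]\otimes\operatorname{End}(\mathsf R^{\otimes n})$, which we take to be zero on the diagrams that do not occur. We call effects in this algebra *invariant on $\mathsf C$*. They are defined for every dimension of $\mathsf C$, and they intertwine with $A^{\otimes n}$ for every linear map $A$ on $\mathsf C$. The same terminology applies to several parties.

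Put $z_x(\lambda)=\prod_{(i,j)\in\lambda}(x+j-i)$. We use the standard identities $\dim\mathcal W_\lambda^x=z_x(\lambda)\dim\mathcal V_\lambda/n!$ and $\sum_\pi x^{{\rm cyc}(\pi)}\pi=\sum_\lambda z_x(\lambda)\Pi_\lambda$. Together with Schur's lemma and Wick's formula, they give
$$\mathbb E\,P^{\otimes n}=\sum_\lambda\frac{z_m(\lambda)}{z_D(\lambda)}\Pi_\lambda,\qquad \mathbb E\,(G^\dagger G)^{\otimes n}=\sum_\lambda\frac{z_x(\lambda)}{x^n}\Pi_\lambda.\tag{3}$$
Here $P$ is a Haar-random projector of rank $m$ on $\mathbb C^D$. The matrix $G$ has $x$ rows and independent centered complex Gaussian entries of variance $1/x$.

**Fact 2.1** ([MH07]; see also [CWZ24]). *Suppose a vector in $(\mathsf A\otimes\mathsf B)^{\otimes n}\otimes\mathsf E$ is fixed by all simultaneous permutations of the $n$ copies. Weak Schur sampling on $\mathsf A$ and on $\mathsf B$ returns the same $\lambda$, and leaves $\mathcal V_\lambda\otimes\mathcal V_\lambda$ in the standard maximally entangled state.*

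**Fact 2.2.** *Let $\lambda$ be the result of weak Schur sampling on $\rho^{\otimes n}$.*

1. *If $M\ge n$, then $\Pr[\ell(\lambda)\ge3\sqrt M]\le e^{-\sqrt M/2}$.*
2. *For every integer $t\ge1$, $\ \mathbb E\sum_{j\le t}|\lambda_j/n-p_j|\le5t/\sqrt n$.*
3. *If $\rho$ has dimension $m$, then $\mathbb E\log\dim\mathcal V_\lambda\ge nH(\rho)-m^2\log(n+1)$.*

*Proof.* The number of rows is distributed as the length of the longest strictly decreasing subsequence of an i.i.d. word (see [OW16]). Hence $\Pr[\ell(\lambda)\ge l]\le\binom nl/l!\le(e^2n/l^2)^l$, which gives item 1. Item 2 follows from [OW16, Theorem 1.7]. For item 3, the entropy of $\rho^{\otimes n}$ is at most $\mathbb E\log\dim\mathcal V_\lambda+\log\sum_\lambda\dim\mathcal W^m_\lambda$, and $\sum_\lambda(\dim\mathcal W^m_\lambda)^2=\binom{n+m^2-1}{n}\le(n+1)^{m^2}$. ∎

## 3 Optimal LOCC Tester for at Most Five Parties

Let $g$ be a tensor product of independent Haar-random unitaries on the invariant parties.

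**Theorem 3.1** (Gathering the samples). *Let $k+2f\le5$ and $\varepsilon>0$. There is a constant $C_\varepsilon$ such that, for every $N$ and all local dimensions, an LOCC protocol does the following. Given $C_\varepsilon N$ samples of an unknown pure state $\psi$, it outputs a state within trace distance $\varepsilon$ of $\mathbb E_g(g\psi g^\dagger)^{\otimes N}$. The whole output is held by one party, chosen during the protocol.*

### 3.1 Construction (Proof of Theorems 3.1 and 1.1)

We use two ingredients. The first is proved in Section 5 and the second in Section 3.2.

**Theorem 3.2** (Universal concentration). *Fix $r\ge2$ and $\eta\in(0,1)$. For every $M\ge2$ and all local dimensions, there is an LOCC protocol on $O_{r,\eta}(M)$ samples of an unknown $r$-partite pure state $\psi$ with the following guarantees. It always announces two parties and an integer $Q\ge1$, and leaves those parties with an exact maximally entangled state of Schmidt rank $Q$. If $M\delta(\psi)\ge\eta$, then with probability at least $1-\eta$,*
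$$\log Q\ge\frac M\eta\max_iH_M(\psi_i).$$

**Lemma 3.3** (Transfer). *Suppose a laboratory holds the shares of one or two parties in $M\ge2$ samples of a state, and these parties have joint marginal $\rho$. Using a maximally entangled state of rank $Q$, it can send these systems to another laboratory without knowing the state. The resulting global state is within trace distance $2\sqrt\beta$ of the input twirled by a Haar-random $U^{\otimes M}$ on each transferred party, where*
$$\beta=\min\left\{M(1-p_1(\rho)),\ \frac{3MH_M(\rho)}{\log Q}\right\}.$$
*For $Q=1$ the second term is omitted.*

*Proof of Theorem 3.1.* We may assume $N\ge2$. Give weight one to each invariant party and weight three to each other party. The total weight is at most five. Of any two laboratories, one therefore has weight at most two, and it holds only one or two invariant parties.

A merging step turns $O_\eta(M)$ samples into $M$ samples shared by one fewer laboratory.

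1. Set aside $M$ samples.
2. Apply Theorem 3.2 to the others, treating each laboratory as one party.
3. Of the two announced laboratories, choose one of weight at most two. Send its share of the reserved samples to the other by Lemma 3.3.

If $M\delta(\psi)<\eta$, then $\beta\le\eta$ by (2), whatever $Q$ is. Otherwise $\beta\le3\eta$ with probability at least $1-\eta$. The announcement is independent of the reserved samples. So, jointly with the announcement, the output is within $\eta+2\sqrt{3\eta}\le5\sqrt\eta$ of a mixture of tensor powers of pure states. Each of these differs from $\psi$ by unitaries on invariant parties, so the step can be repeated.

After at most four steps one laboratory remains, and it applies a final Haar-random $g^{\otimes N}$. Taking $\eta=(\varepsilon/20)^2$ completes the proof. ∎

*Proof of Theorem 1.1.* Put $N=\mathsf S(\mathcal P)$, $\varepsilon=1/30$, and $M=C_\varepsilon N$. First run $\lceil10M/\varepsilon\rceil$ swap tests on pairs of samples, and reject if any fails. A swap test is implementable by LOCC, because the global swap is the product of the local swaps.

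Pure states always pass. A state with $1-\operatorname{tr}\rho^2\ge\varepsilon/M$ passes with probability at most $e^{-5}$. For any other state, $\rho^{\otimes M}$ is $\varepsilon$-close to $\psi^{\otimes M}$, where $\psi$ is the top eigenvector of $\rho$.

Now apply Theorem 3.1 to fresh samples and run the optimal global tester on the output. In the last case the output is $3\varepsilon$-close to $\mathbb E_g(g\rho g^\dagger)^{\otimes N}$. By invariance, the error probability is at most $1/3+1/10$ in every case. A majority vote over a constant number of repetitions reduces it to $1/3$. ∎

### 3.2 Cost of a Transfer (Proof of Lemma 3.3)

We treat two parties; a single party is paired with a trivial one. The sender measures their diagrams $\lambda,\mu$, announces them, and discards the $\mathcal W$ registers. The receiver prepares maximally mixed replacements. If $\mathcal V_\lambda\otimes\mathcal V_\mu$ arrived intact, this would implement exactly the required twirl.

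Under simultaneous permutations, $\mathcal V_\lambda\otimes\mathcal V_\mu$ contains $\mathcal V_\nu$ with multiplicity $g_{\lambda\mu\nu}$, which is symmetric in its three indices. Assume without loss of generality that $\dim\mathcal V_\lambda\le\dim\mathcal V_\mu$. Then $g_{\lambda\mu\nu}\dim\mathcal V_\mu\le\dim\mathcal V_\lambda\dim\mathcal V_\nu$ gives
$$g_{\lambda\mu\nu}\le\dim\mathcal V_\nu\le\binom M\nu:=\frac{M!}{\prod_j\nu_j!}.\tag{4}$$

Put $y=Q^{1/3}$ and $\Lambda=\{\nu:\binom M\nu\le y\}$. We have
$$\binom M\nu=\prod_{j\ge2}\binom{\nu_1+\dots+\nu_j}{\nu_j}\ge2^{M-\nu_1}.$$
A member of $\Lambda$ is thus determined by a partition of an integer at most $\log y$. The integers $0,\dots,j$ have at most $2^j$ partitions in total, so $|\Lambda|\le y$.

By (4), the components with $\nu\in\Lambda$ span a subspace of $\mathcal V_\lambda\otimes\mathcal V_\mu$ of dimension at most $y^3=Q$. The sender measures the projector onto this subspace and teleports on success.

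It remains to bound the failure probability. The diagram $\nu$ is distributed as in weak Schur sampling on $\rho^{\otimes M}$. Write this state as a mixture of strings of eigenvectors, and let $\tau$ be the histogram of the string. By Young's rule, $\nu$ dominates the sorted $\tau$. Hence
$$\binom M\nu\le\binom M\tau\le\prod_j(M/\tau_j)^{\tau_j}.$$
The expectation of $\tau_j\log(M/\tau_j)$ is at most $Mp_j\log M$. By Jensen's inequality it is also at most $Mp_j\log(1/p_j)$. Thus $\mathbb E\log\binom M\nu\le MH_M(\rho)$, and Markov's inequality bounds the failure probability by $3MH_M(\rho)/\log Q$.

Also $(M)\in\Lambda$ for every $Q$, and $\Pr[\nu=(M)]\ge p_1^M\ge1-M(1-p_1)$. The failure probability is therefore at most $\beta$, and the gentle measurement lemma finishes the proof. ∎

## 4 Local Dimension Reduction

In the next lemma the new dimension $m$ does not depend on the group size $n$. This lets us obtain as many copies of the reduced state as we need.

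**Lemma 4.1.** *Let $N\le n$, $0<\varepsilon\le1/10$, and $m=\lceil N^2/\varepsilon^3\rceil$. There are $M=\operatorname{poly}(n/\varepsilon)$ and an operation on $\mathsf C^{\otimes M}$ that replaces each $\mathsf C$ by $\mathbb C^m$ and announces $M/(2n)$ disjoint groups of $n$ samples, some of which may be declared void.*

*For every input $\rho^{\otimes M}$ on $(\mathsf C\otimes\mathsf R)^{\otimes M}$ there is a random state $\sigma$ on $\mathbb C^m\otimes\mathsf R$, pure if $\rho$ is pure, such that:*

1. *The subnormalized state $\theta$ of each group, on the event that it is not void, satisfies $\|\theta-\mathbb E\,\sigma^{\otimes n}\|_1=O(\varepsilon)$.*
2. *Every $N$-sample effect $T$ invariant on $\mathsf C$ satisfies $|\mathbb E\operatorname{tr}T\sigma^{\otimes N}-\operatorname{tr}T\rho^{\otimes N}|=O(\varepsilon)$.*

*All constants are universal.*

Several parties can apply the lemma in turn, each working inside every group formed by its predecessor. Item 1 allows us to apply the lemma again to each $\sigma$, and the errors add. This proves the following.

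**Corollary 4.2.** *With $N,n,\varepsilon,m$ as above, any $r$ parties can all reduce their dimension to $m$ by one-way LOCC. They use $M=(n/\varepsilon)^{2^{O(r)}}$ samples and form $M/(2^rn)$ groups. Both conclusions hold with error $O(r\varepsilon)$, for effects invariant on all $r$ parties.*

### 4.1 Construction

Set
$$u=300n^2m\lceil1/\varepsilon\rceil,\qquad M=u^3,\qquad D=u^2,\qquad q=D/m,\qquad b=M/q=um.$$

1. Perform weak Schur sampling on $\mathsf C^{\otimes M}$. If $\ell(\lambda)>D$, declare all groups void. Otherwise replace the $\mathcal W$ register by the maximally mixed state on $\mathcal W_\lambda^D$, obtaining a system $(\mathbb C^D)^{\otimes M}$.
2. Write $\mathbb C^D=\mathbb C^q\otimes\mathbb C^m$, and measure the first factor of each sample in the standard basis. Call the outcome the *color* of the sample.
3. Reserve $b/(2n)$ ordered groups for each color. If at least $b/2$ samples have that color, fill these groups with uniformly random distinct samples of that color. Otherwise declare them void.

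Let $\Theta$ be the subnormalized state after a successful first step. By Fact 2.2, $\operatorname{tr}\Theta\ge1-\varepsilon$. It is invariant under permutations of the samples and under $U^{\otimes M}$ for unitaries $U$ on $\mathbb C^D$. In particular, all groups have the same state $\theta$.

### 4.2 Invariant Statistics of a Group

Let $T$ be invariant on $\mathsf C$ and act on the first $N$ samples of a group. We claim that
$$|\operatorname{tr}T\theta-\operatorname{tr}T\rho^{\otimes N}|=O(\varepsilon).\tag{5}$$

Let $P$ project onto the first color, and let $J$ be the set of samples with this color. For $j\le m$, each of the $j$ factors of $z_m/z_D$ is at most $(1+j/m)/q$. So (3) gives
$$\mathbb E_U(UPU^\dagger)^{\otimes j}\le q^{-j}e^{j^2/m}I.\tag{6}$$

Conditioned on success in step 1, $\mathbb E|J|=b$. By (6) with $j=2$, the variance of $|J|$ is at most $b^2(e^{4/m}-1)+b\le6b^2/m$. Hence $|J|\ge b(1-\varepsilon/N)$ except with probability $6\varepsilon$, and $\operatorname{tr}\theta\ge1-7\varepsilon$. On this event, the number of ordered $N$-tuples of distinct elements of $J$ is at least
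$$\big(b(1-\varepsilon/N)-N\big)^N\ge(1-2\varepsilon)b^N.$$

The left side of (6) commutes with $T$. Step 1 preserves invariant statistics apart from its failure event, so $\operatorname{tr}T\Theta\le\operatorname{tr}T\rho^{\otimes N}$. For every fixed $N$-tuple, the unitary invariance of $\Theta$ therefore gives
$$\operatorname{tr}[P^{\otimes N}T\Theta]\le q^{-N}e^\varepsilon\operatorname{tr}T\rho^{\otimes N}.$$
The first $N$ samples of a group form a uniformly random tuple from $J$. Summing over at most $M^N$ tuples and dividing by $(1-2\varepsilon)b^N$, we obtain
$$\operatorname{tr}T\theta\le6\varepsilon+\frac{e^\varepsilon}{1-2\varepsilon}\operatorname{tr}T\rho^{\otimes N}.$$
Applying this also to $I-T$, and using $\operatorname{tr}\theta\ge1-7\varepsilon$, proves (5).

### 4.3 Independence within a Group

We first compare $\Theta$ with tensor powers.

**Lemma 4.3.** *Every effect $B$ satisfies*
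$$\operatorname{tr}B\Theta\le e^{16M^{5/6}}\sup_\tau\operatorname{tr}B\tau^{\otimes M}+e^{-\sqrt M/2}.$$
*Here $\tau$ ranges over states on $\mathbb C^D\otimes\mathsf R$, and it may be restricted to pure states if $\rho$ is pure.*

*Proof.* Let $e_j$ be the eigenvectors of $\rho_{\mathsf C}$, with eigenvalues $p_j$ in decreasing order. Let $L$ be the span of those with $j>D/2$, so that $p_j\le2/D$ on $L$.

Define a random map $A:\mathsf C\to\mathbb C^D$ as follows. It sends $L^\perp$ isometrically into the first $D/2$ coordinates. It sends $L$ into the other coordinates by a complex Gaussian matrix $G$ with entries of variance $2/D$. With $U$ Haar-random, put
$$\Omega=\mathbb E\,(UA\rho A^\dagger U^\dagger)^{\otimes M}.$$
This is a nonnegative combination of admissible tensor powers, so $\operatorname{tr}B\Omega\le\operatorname{tr}\Omega\cdot\sup_\tau\operatorname{tr}B\tau^{\otimes M}$.

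The variables $\gamma_j=\|Ge_j\|^2$ are independent. For $0\le x\le D/4$ they satisfy
$$\mathbb E\,e^{x(\gamma_j-1)}=e^{-x}(1-2x/D)^{-D/2}\le e^{2x^2/D}.$$
Since $Mp_j\le2M/D\le D/4$ on $L$, it follows that
$$\operatorname{tr}\Omega=\mathbb E\Big(1+\sum_{j>D/2}p_j(\gamma_j-1)\Big)^M\le\exp\Big(\frac{2M^2}D\sum_{j>D/2}p_j^2\Big)\le e^{4M^{2/3}}.\tag{7}$$

Let $\widetilde B$ be the invariant effect obtained by twirling $B$ over $U^{\otimes M}$, taken to be zero on diagrams with more than $D$ rows. With $X=\mathbb E(A^\dagger A)^{\otimes M}$, we have
$$\operatorname{tr}B\Theta=\operatorname{tr}\widetilde B\rho^{\otimes M},\qquad \operatorname{tr}B\Omega=\operatorname{tr}X\widetilde B\rho^{\otimes M}.$$

Decompose $\mathsf C^{\otimes M}$ first by the set of samples that lie in $L$, and then by the diagram $\mu$ of those samples. By (3), $X$ acts on such a component as the scalar $\prod_{(i,j)\in\mu}(1+2(j-i)/D)$. Let $F$ project onto the components with $\ell(\mu)<3\sqrt M$. Then
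$$X\ge(1-6\sqrt M/D)^MF\ge e^{-12M^{5/6}}F.$$
Fact 2.2 gives $\operatorname{tr}(I-F)\rho^{\otimes M}\le e^{-\sqrt M/2}$.

The operators $X$ and $F$ commute with each other and with permutations, hence also with $\widetilde B$. Thus $\widetilde B\le e^{12M^{5/6}}X\widetilde B+(I-F)$. Taking the expectation in $\rho^{\otimes M}$ and using (7) proves the lemma. ∎

*Proof of Lemma 4.1.* Fix an effect $E$ on one group. Put $v=\max_\sigma\operatorname{tr}E\sigma^{\otimes n}$, where $\sigma$ is restricted to pure states if $\rho$ is pure. Let $B$ be the following test: run steps 2 and 3, measure $E$ on every nonvoid group, and accept if more than a $v+\varepsilon$ fraction of all $M/(2n)$ groups accept.

On input $\tau^{\otimes M}$, condition on the colors and the grouping. The nonvoid groups are then independent tensor powers of admissible states. Hoeffding's inequality gives
$$\operatorname{tr}B\tau^{\otimes M}\le e^{-\varepsilon^2M/n}\le e^{-17M^{5/6}},$$
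where the last step uses $\sqrt u\ge17n/\varepsilon^2$. By Lemma 4.3, $\operatorname{tr}B\Theta\le\varepsilon$. The expected fraction of accepting groups is $\operatorname{tr}E\theta$, so $\operatorname{tr}E\theta\le v+2\varepsilon$.

This holds for every $E$. By the minimax theorem, there is a mixture $\Sigma=\mathbb E\,\sigma^{\otimes n}$ with $\operatorname{tr}E(\theta-\Sigma)\le2\varepsilon$ for all effects $E$. By Carathéodory's theorem it can be taken finite. Since $\operatorname{tr}\theta\ge1-7\varepsilon$, we get $\|\theta-\Sigma\|_1\le11\varepsilon$. This is item 1, and item 2 follows from (5). ∎

## 5 Universal Entanglement Concentration

In this section, constants may depend on the number $r$ of parties. Call a protocol *exact* if, on samples of any pure state, it outputs only exact maximally entangled states, with announced owners and ranks. Its *yield* is the sum of the logarithms of these ranks.

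### 5.1 Construction (Proof of Theorem 3.2)

**Lemma 5.1** (Near a product state). *For every sufficiently large even $b$, there are exact protocols on $b$ samples, one for each pair of parties, with the following property. If $\delta(\psi)\le b^{-2}$, then one of them has yield at least $\frac12\log b$ with probability $\Omega(b\,\delta(\psi))$.*

**Lemma 5.2** (Away from product states). *There is a constant $a\ge1$ such that, for every sufficiently large integer $t$, there is an exact protocol on $M_0\le t^a$ samples whose yield is always $O(M_0\log t)$. If $\delta(\psi)\ge1/t$, its expected yield is $\Omega(M_0\max_iH_t(\psi_i))$.*

*Proof of Theorem 3.2.* We may assume that $M$ exceeds a large constant, since the guarantee for a larger $M$ implies the guarantee for a smaller one. Let $b$ be the least even integer at least $M^{1/(8a)}$, and put $t=b^2$. Then both $t$ and $M_0$ are $O(M^{1/4})$.

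Give each of the $\binom r2+1$ protocols $LM$ samples, where $L$ is a large constant, and run it repeatedly on disjoint blocks. Write $\delta=\delta(\psi)$ and assume $M\delta\ge\eta$.

*Case $\delta\le1/t$.* For the right pair, the number of successful blocks is binomial with mean $\Omega(LM\delta)=\Omega(L\eta)$. By Chebyshev's inequality, the yield is $\Omega(LM\delta\log M)$ except with probability $O(1/(L\eta))$. By (1) and (2), this is $\Omega(LM\max_iH_M(\psi_i))$.

*Case $\delta>1/t$.* Put $s=\max_iH_t(\psi_i)$, so $s\ge1/(rt)$ by (1) and (2). The total yield from Lemma 5.2 has mean $\mu=\Omega(LMs)$ and variance $O(\mu M_0\log t)$. It is therefore at least $\mu/2$ except with probability $O(M_0t\log t/(LM))=O(1/L)$. By (1), this yield is again $\Omega(LM\max_iH_M(\psi_i))$.

Announce the pair with the largest total yield, and let $Q$ be the product of its ranks. This pair has at least a $1/\binom r2$ fraction of the total. Choosing $L$ large in terms of $r$ and $\eta$ proves the theorem. ∎

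### 5.2 States near a Product State (Proof of Lemma 5.1)

Identify $\mathcal V_{(b-1,1)}$ with the vectors in $\mathbb C^b$ whose coordinates sum to zero. For $J\subset[b]$ of size $b/2$, let $u_J=(\mathbf 1_J-\mathbf 1_{J^c})/\sqrt b$. By Schur's lemma, the operators $(b-1)\binom b{b/2}^{-1}|u_J\rangle\langle u_J|$ form a POVM on this space.

The protocol for the pair $(i,j)$ is as follows.

1. Every other party performs weak Schur sampling. On outcome $(b)$ it does nothing more. On outcome $(b-1,1)$ it measures the POVM above and announces $J$. On any other outcome the protocol stops.
2. Let $K$ be a largest cell of the common refinement of the announced partitions $\{J,J^c\}$. Then $|K|\ge2^{2-r}b$.
3. Parties $i$ and $j$ perform weak Schur sampling on the samples in $K$. They succeed if the outcome is $(|K|-1,1)$.

**Exactness.** After step 1, the system of every other party is fixed by the permutations of $K$. The input is fixed by simultaneous permutations, so Fact 2.1 applies to $i$ and $j$. On success the yield is $\log(|K|-1)\ge\frac12\log b$.

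**Success probability.** Let $|0\rangle^{\otimes r}$ be a closest product state, and put $\delta=\delta(\psi)$. Write $\psi=\sum_{S\subseteq[r]}\psi^S$, where in $\psi^S$ exactly the parties in $S$ are orthogonal to $|0\rangle$. Optimality of the product state forces $\psi^S=0$ when $|S|=1$. Hence some $S$ with $|S|\ge2$ has $\|\psi^S\|^2\ge2^{-r}\delta$. Choose $i,j\in S$.

Let $R$ project onto the subspace in which each party of $S$ has exactly one sample orthogonal to $|0\rangle$ and the other parties have none. The success effect $E$ lies in the algebra generated by the local permutations, so it commutes with $R$. The success probability is therefore at least $\|\sqrt E\,R\psi^{\otimes b}\|^2$.

Expand $R\psi^{\otimes b}=v+w$, where $v$ collects the terms with exactly one factor other than $\psi^\emptyset$. Then
$$\|v\|^2=b(1-\delta)^{b-1}\|\psi^S\|^2\ge2^{-r-1}b\delta,\qquad\|w\|^2\le\binom b2\delta^2\le\delta.$$

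In the range of $R$, each party of $S$ holds $\mathbb C^b\otimes|0\rangle^\perp$. The first factor records the position of its exceptional sample, and permutations act only on this factor. In these coordinates $v$ is proportional to $\sum_{x=1}^b|x\rangle^{\otimes|S|}\otimes\psi^S$.

Run the protocol on $v/\|v\|$. Parties outside $S$ obtain $(b)$. Since $|\langle u_J|x\rangle|=b^{-1/2}$ for all $J$ and $x$, all parties in $S\setminus\{i,j\}$ announce a set with probability $(1-1/b)^{|S|-2}\ge1/2$. The position registers of $i$ and $j$ are then in a state $b^{-1/2}\sum_x\pm|x\rangle|x\rangle$. Step 3 succeeds on it with probability $(|K|-1)/b\ge2^{1-r}$.

Consequently,
$$\|\sqrt E\,R\psi^{\otimes b}\|\ge2^{-r/2}\|v\|-\|w\|\ge\big(2^{-r-1/2}\sqrt b-1\big)\sqrt\delta .$$
This is $\Omega(\sqrt{b\delta})$ for large $b$. ∎

### 5.3 States away from Product States (Proof of Lemma 5.2)

We first explain how to move the entanglement of a known state onto two parties. Buscemi, Gour, and Kim [BGK09, Theorem 4 and its proof] show the following. For any state on $\mathsf A\otimes\mathsf B$ with $\dim\mathsf A=m$, there is a rank-one measurement on $\mathsf A$ with $2m$ outcomes, after which the average entropy of $\mathsf B$ is at least $H(\mathsf B)-\frac12I(\mathsf A:\mathsf B)$.

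Now fix a party $\mathsf B$ of a known pure state in $(\mathbb C^m)^{\otimes r}$. Any two other parties satisfy $I(\mathsf A:\mathsf B)+I(\mathsf A':\mathsf B)\le2H(\mathsf B)$, by weak monotonicity. One of them can thus measure and leave, while $\mathsf B$ keeps at least half of its entropy on average. The remaining state is pure, so this can be repeated.

We obtain a single-sample protocol, which we call *localization*, with at most $(2m)^r$ transcripts. It leaves a pure state between $\mathsf B$ and one other party, with average entanglement entropy at least $2^{2-r}H(\mathsf B)$.

**The protocol.** Apply Corollary 4.2 to all parties with $N=t^6$ and $\varepsilon=t^{-2}$, so that $m=t^{18}$. Let the group size $n$ be twice a sufficiently large constant power of $t$. The total number $M_0$ of samples is polynomial in $t$. In each nonvoid group, proceed as follows.

1. Use $n/2$ samples for tomography by local measurements, producing a pure estimate $\hat\sigma$.
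2. Apply to each remaining sample the localization protocol for $\hat\sigma$ and its party of largest entropy.
3. Sort these samples by transcript. On each class, the two unmeasured parties apply Fact 2.1.

The yield of a group is at most $n\log m$.

**Exactness.** Fix a Kraus operator for every operation before step 3, and consider a resulting class $K$. The first step of each dimension reduction has Kraus operators proportional to $I_{\mathcal V_\lambda}\otimes|w'\rangle\langle w|$, which intertwine permutations. Each color measurement and each localization measurement applies the same operator to every sample in $K$. All other operations act outside $K$.

The resulting vector is therefore fixed by the simultaneous permutations of $K$, and only two parties still hold systems in those samples. Fact 2.1 applies exactly, regardless of the errors in dimension reduction and tomography.

**Expected yield.** Put $\xi=t^{-2}\log t$. First suppose that a group is in the state $\sigma^{\otimes n}$ with $\sigma$ pure. Local tomography reaches trace distance $t^{-2}$ with probability at least $1/2$ from $\operatorname{poly}(m^r,t)$ samples, which $n/2$ exceeds.

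On this event we use the Alicki–Fannes inequality [AF04]. It says that a change of $\zeta\le1/4$ in trace distance changes the conditional entropy of an $m$-dimensional system by $O(\zeta\log(m/\zeta))$. Apply it to the marginal entropies, and to the entropy of the chosen party conditioned on the transcript. It follows that step 2 leaves average entropy at least $2^{2-r}\max_iH(\sigma_i)-O(\xi)$.

By Fact 2.2, step 3 loses at most $(2m)^rm^2\log(n+1)\le n\xi$ in total. The expected yield of the group is thus at least
$$n\big(2^{-r}\max_iH(\sigma_i)-O(\xi)\big).\tag{8}$$

Next we compare $\sigma$ with $\psi$. The identity
$$H_t=\log t-\sum_{j\le t}p_j\max\{0,\log(tp_j)\}$$
shows that $H_t$ is $O(\log t)$-Lipschitz in the $\ell_1$ distance between the top $t$ eigenvalues. Consider the invariant effect $T=\sum_{\lambda\vdash N}H_t(\lambda/N)\,\Pi_\lambda/\log t$. By Fact 2.2, $\log t\cdot\operatorname{tr}T\rho^{\otimes N}=H_t(\rho)\pm O(\xi)$ for every state $\rho$ in every dimension. Applying Corollary 4.2 to $T$ on party $i$ gives
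$$\mathbb E\,H(\sigma_i)\ge\mathbb E\,H_t(\sigma_i)\ge H_t(\psi_i)-O(\xi).\tag{9}$$

Replacing $\mathbb E\,\sigma^{\otimes n}$ by the actual state of a group changes its expected yield by $O(\varepsilon n\log m)=O(n\xi)$. Put $s=\max_iH_t(\psi_i)$. By (8) and (9), each of the $M_0/(2^rn)$ groups has expected yield at least $n(2^{-r}s-O(\xi))$. Since $s\ge1/(rt)$, this is $\Omega(ns)$ for large $t$. ∎

## 6 Sample Lower Bounds for Six or More Parties

### 6.1 Construction (Proof of Theorem 1.2)

Fix $h\ge3$, and put $D=d^h$ and $t=d^2$. By Carathéodory's theorem, there is a distribution $\mu$ on at most $2D^{4t}+1$ unitaries of $\mathbb C^D$ for which $\mathbb E\,W^{\otimes t}\otimes\overline W^{\otimes t}$ equals its Haar average. This is an exact unitary $t$-design, and hence also a $j$-design for every $j\le t$. Its support $\mathcal D$ satisfies $\log|\mathcal D|=O(d^2\log d)$.

Let $\mathcal G$ be the group of tensor products of $h$ unitaries of $\mathbb C^d$, and define
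$$\mathcal Q=\{\,g\alpha\otimes g'W\alpha:\ \alpha\in\mathbb C^D,\ \|\alpha\|=1,\ W\in\mathcal D,\ g,g'\in\mathcal G\,\}.$$
This set is invariant on all $2h$ parties. We prove the upper bound in Section 6.2 and the lower bound in Section 6.3, using two standard tools.

First, a volume argument covers the unitary group of $\mathbb C^d$ by $(3/\zeta)^{2d^2}$ operator-norm balls of radius $\zeta\le1$ centered at unitaries. Each such ball therefore has Haar measure at least $(\zeta/3)^{2d^2}$.

Second, let $\Pi_{(n)}$ project onto the symmetric subspace of $(\mathbb C^D)^{\otimes n}$, whose dimension is $D_n=\binom{D+n-1}n$. Let $A,B$ be supported on the symmetric subspace of $M$ copies, and let $A_j,B_j$ be their partial traces down to $j$ copies. Then
$$\operatorname{tr}[\Pi_{(2M)}(A\otimes B)]=\binom{2M}M^{-1}\sum_{j=0}^M\binom Mj^2\operatorname{tr}A_jB_j.\tag{10}$$
This follows by sorting permutations according to how many of the first $M$ positions they send to the last $M$ (cf. [Chi11]).

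### 6.2 The Global Tester

Let $N$ be even. Put $V=g\otimes g'W$, with $g,g'$ Haar-random and $W$ uniform in $\mathcal D$. Define
$$\Gamma=\mathbb E\,V^{\otimes N}\Pi_{(2N)}V^{\dagger\otimes N},\qquad q=|\mathcal D|^{-1}(60hN)^{-4hd^2}.$$
The tester $\mathcal T$ projects onto the eigenvectors of $\Gamma$ with eigenvalue at least $q/100$.

**Completeness.** Let $\psi=V_0(\alpha\otimes\alpha)\in\mathcal Q$ and $v=(I-\mathcal T)\psi^{\otimes N}$. With probability at least $q$, we have $\|V-V_0\|\le1/(10N)$. In that event the range of $V^{\otimes N}\Pi_{(2N)}$ contains a unit vector within $1/10$ of $\psi^{\otimes N}$. Its overlap with $v$ is at least $\|v\|^2-\|v\|/10$. If $\|v\|>1/10$, it follows that
$$q\|v\|^2(\|v\|-1/10)^2\le\langle v|\Gamma|v\rangle\le q\|v\|^2/100.$$
Thus $\|v\|\le1/5$, and the tester accepts with probability at least $24/25$.

**Soundness.** Let $\psi$ be $1/2$-far from $\mathcal Q$, and fix $V$. By the Takagi decomposition, $\Pi_{(2)}V^\dagger\psi=\sum_js_j\,e_j\otimes e_j$ with $s_j\ge0$ and orthonormal $e_j$. Since $V(e_j\otimes e_j)\in\mathcal Q$, every $s_j^2\le3/4$. By (10),
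$$\|\Pi_{(4)}(V^\dagger\psi)^{\otimes2}\|^2=\frac13\Big(\sum_js_j^2\Big)^2+\frac23\sum_js_j^4\le\frac56.$$
We have $\Pi_{(2N)}\le\Pi_{(4)}^{\otimes N/2}$ and $\mathcal T\le100\,\Gamma/q$. The acceptance probability is therefore at most $100(5/6)^{N/2}/q$. Since $\log(1/q)=O(d^2\log(dN))$, this is at most $1/3$ for some $N=O(d^2\log d)$.

### 6.3 Separable Testers

Let $\alpha,\beta$ be independent Haar-random unit vectors in $\mathbb C^D$, and let $W\sim\mu$. We compare the yes-instance $\alpha\otimes W\alpha$ with the state $\alpha\otimes\beta$.

**The second state is usually far from $\mathcal Q$.** For a fixed unitary $U$, we have $\Pr[|\langle\beta|U|\alpha\rangle|\ge1/4]\le e^{-(D-1)/16}$. The unitaries $g'Wg^\dagger$ have a $1/4$-net of size $e^{O(d^2\log d)}$. Since $D\ge d^3$, with probability $1-o(1)$ they all satisfy $|\langle\beta|g'Wg^\dagger|\alpha\rangle|\le1/2$. This is where we need three parties on each side.

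For unit vectors, $|\langle\gamma|x\rangle\langle\gamma|y\rangle|\le(1+|\langle x|y\rangle|)/2$. Taking $x=g^\dagger\alpha$ and $y=W^\dagger g'^\dagger\beta$ shows that $\alpha\otimes\beta$ has overlap at most $3/4$ with every member of $\mathcal Q$. Its distance from $\mathcal Q$ is then at least $\sqrt7/4>1/2$.

**The two states are hard to distinguish.** Consider a separable measurement on $M$ samples. Its rejecting effect is a sum of terms $A\otimes B$ with $A,B\ge0$. We may compress $A$ and $B$ to the symmetric subspace.

On $\alpha\otimes\beta$, such a term contributes $\operatorname{tr}A\operatorname{tr}B/D_M^2$ on average. On $\alpha\otimes W\alpha$, by (10), it contributes
$$\frac1{D_{2M}\binom{2M}M}\sum_j\binom Mj^2\,\mathbb E_W\operatorname{tr}\big[A_jW^{\dagger\otimes j}B_jW^{\otimes j}\big].$$
Every summand is nonnegative. For $j\le t$, the design property makes the expectation equal to $\operatorname{tr}A\operatorname{tr}B/D_j$. The second contribution is thus at least $\sum_{j\le t}w_j$ times the first, where
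$$w_j=\frac{D_M^2\binom Mj^2}{D_{2M}\binom{2M}MD_j}=\frac{\binom Mj\binom{D+M-1}{M-j}}{\binom{D+2M-1}M}.$$

These are hypergeometric probabilities with mean $M^2/(D+2M-1)$. Markov's inequality gives $\sum_{j\le t}w_j\ge1-M^2/(Dt)$. Summing over the terms of the rejecting effect, any correct tester satisfies
$$\frac13\ge\Big(1-\frac{M^2}{Dt}\Big)\Big(\frac23-o(1)\Big).$$
Hence $M=\Omega(\sqrt{Dt})=\Omega(d^{1+h/2})$. Every LOCC measurement is separable, so Theorem 1.2 follows. ∎

## 7 One-Way LOCC for Multipartite Mixed States

We combine Corollary 4.2 with classical shadows [HKP20] and Hoeffding's averaging over tuples [Hoe48].

### 7.1 Construction (Proof of Theorem 1.3)

Assume that parties $2,\dots,k$ are invariant. After twirling, the global $N$-sample tester is an effect $T$ invariant on these parties. For a small universal constant $c>0$, set
$$\varepsilon=c/k,\qquad m=\lceil N^2/\varepsilon^3\rceil,\qquad L=(2m)^{k-1},\qquad n=\lceil N^2L^2/\varepsilon^2\rceil.$$

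1. Parties $2,\dots,k$ apply Corollary 4.2 and keep the first group. They reject if it is void.
2. Each of them measures each of its $m$-dimensional systems with the uniform POVM $\{m|u\rangle\langle u|\,du\}$ and announces the outcomes. For sample $x$, let $Z_x$ be the tensor product of the $k-1$ operators $(m+1)|u\rangle\langle u|-I$.
3. For each ordered tuple $X$ of $N$ distinct samples in the group, party 1 forms the Hermitian operator
$$O_X=\operatorname{tr}_{2,\dots,k}\Big[T_X\bigotimes_{x\in X}Z_x\Big],$$
where $T_X$ is $T$ acting on the samples in $X$. It measures the average $O$ of these operators, clips the result to $[0,1]$, and accepts with that probability.

Each party can perform step 2 right after its part of step 1, so the protocol is one-way. It uses $(n/\varepsilon)^{2^{O(k)}}=N^{2^{O(k)}}$ samples.

### 7.2 Validity

Suppose first that the group is in the state $\sigma^{\otimes n}$, and put $p=\operatorname{tr}T\sigma^{\otimes N}$. We have $\|Z_x\|_1\le L$. If $\omega_x$ is the conditional state of party 1 in sample $x$, the second-moment formula for Haar-random vectors gives $\mathbb E[\omega_x\otimes Z_x]=\sigma$. Hence the measured value of $O$ has mean $p$.

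For the second moment, consider tuples $X,X'$ with $j$ common samples. If $j=0$, the expectation of $O_XO_{X'}$ is $p^2$. Otherwise, first average over the samples that occur in only one tuple. This contracts each copy of $T$ with copies of $\sigma$ and leaves an effect on the $j$ common samples. Contracting that effect with the remaining $Z_x$ gives an operator of norm at most $L^j$. The expectation of $O_XO_{X'}$ thus has modulus at most $L^{2j}$.

Two random tuples share $j$ samples with probability at most $\binom Nj(N/n)^j$. The variance is therefore at most
$$\sum_{j\ge1}\binom Nj\Big(\frac{NL^2}n\Big)^j\le e^{\varepsilon^2}-1\le2\varepsilon^2.$$
So the acceptance probability on $\sigma^{\otimes n}$ is within $2\varepsilon$ of $p$.

By Corollary 4.2, the full protocol accepts $\rho$ with probability $\operatorname{tr}T\rho^{\otimes N}\pm O(k\varepsilon)$. For small $c$ this deviation is at most $1/10$. A majority vote over a constant number of parallel repetitions proves Theorem 1.3. ∎
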